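# On the Smallest Loss of Non-Optimal Couplings in Smoothed Rectification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectified flows with gradient velocities can have zero loss at couplings that are far from optimal. Hertrich, Chambolle and Delon gave two kinds of such counterexamples and proposed to inject Gaussian noise of variance $c$ before each rectification step. We determine how much loss this noise restores. For a finitely supported target, the smallest loss at a fixed optimality gap has the exact order $\sqrt{c\log(1/c)}$, and so has the worst-case decrease of the transport cost in one step. Consequently, the smoothed iteration converges to optimal transport even for summable noise levels such as $c_k\sim k^{-2}$, which is false without the gradient constraint. For a Gaussian target in dimension $d$, the smallest loss of a coupling with degenerate interpolation is $c^{1-1/(2d)}$ up to logarithms. In high dimension, this is far below the order $\sqrt c$ of the known example and close to the order $c$ of the optimal coupling.

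## 1 Introduction

Given two probability measures $\mu_0$ and $\mu_1$ on $\mathbb R^d$, optimal transport asks for a coupling $(Z_0,Z_1)$ that minimizes $\mathbb E\|Z_1-Z_0\|^2$. Rectified flows [9] improve a given coupling by regression. One fits a velocity field to the straight lines from $Z_0$ to $Z_1$ and couples the endpoints of its flow. Liu [8] proposed to iterate this step with velocity fields restricted to gradients, so that a vanishing loss should indicate optimality.

Hertrich, Chambolle and Delon [6] showed that this can fail in two ways: the interpolation can have disconnected support, or it can degenerate at an intermediate time. For Gaussian $\mu_0$, they introduced a *smoothed rectification*, which mixes noise of variance $c$ into $Z_0$ before each step. They proved that the rate $O(1/K)$ for the loss survives when the noise levels are summable [6, Thm. 18]. They also showed that a smoothed non-optimal coupling can have arbitrarily small loss [6, Cor. 17], and they left open whether the iteration reaches optimal transport.

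The noise raises the transport cost by $O(c)$, and rectification lowers it by at least the loss. We therefore ask how small the loss of a non-optimal coupling can be *as a function of $c$*.

**Outline and Contributions.** Let $\omega(c)=\sqrt{c\log(1/c)}$. Section 2 fixes the notation. In Section 3, we prove for finitely supported targets that every coupling with optimality gap at least $\delta$ has loss at least $\kappa_\delta\,\omega(c)$ for small $c$. No regularity of the coupling is assumed. In Section 4, we find the limits of the two counterexamples from [6].

- In Section 4.1, we show that the order $\omega(c)$ is attained for every finite target with at least two points in dimension $d\ge2$. The example also shows that the resulting decrease of the transport cost per step is sharp.
- In Section 4.2, we construct degenerate couplings between two standard Gaussians with gap at least $4$ and loss $c^{1-1/(2d)}$ up to logarithms. We prove that no degenerate coupling has a better exponent.

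In Section 5, we deduce that the gradient version of smoothed rectification converges to optimal transport for finite targets whenever $c_k\to0$ and $\sum_k\omega(c_k)=\infty$. Section 6 concludes, and the proofs are in the appendix.

**Related Work.** Rectified flows were introduced in [9], in parallel with flow matching [7] and stochastic interpolants [1]. Wang, Xu, Liu and Zhou [13] prove that the noiseless gradient iteration converges to optimal transport for marginals with full support. They assume uniform local $C^{2+\alpha}$ bounds on the potentials of all iterates and an integrability condition. Chambolle and Hertrich [5] introduce the weak rectified couplings that we use and study the iteration combined with minibatch optimal transport. For marginals with bounded densities, they show that an $N$-cyclically monotone coupling with zero gradient loss is optimal if an interpolated density has a locally integrable reciprocal [5, Thm. 16]. Our lower bound also passes through such an integrability property, but derives it from the smallness of the loss. Neither result covers finite targets or quantifies the effect of noise.

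Our compactness argument is of div–curl type [10] and uses the Turán–Nazarov inequality [11]. The planar case of Lemma 5 is due to Bergkvist and Rullgård [3]. Section 4.2 borrows Shannon's idea of encoding a number by a point on a long winding curve [12], and its lower bound is a two-point argument as in [14].

## 2 Smoothed Rectification

We recall the procedure from [6, Sec. 5] and relate its loss to the transport cost. Throughout, $\mu_0=\mathcal N(0,\mathrm{Id})$ and $V=\int\|y\|^2d\mu_1(y)<\infty$.

### 2.1 Backgrounds

**Optimality Gap.** For a coupling $Z=(Z_0,Z_1)$ of $\mu_0$ and $\mu_1$, let
$$G(Z)=\mathbb E\|Z_1-Z_0\|^2-W_2^2(\mu_0,\mu_1),$$
where $W_2^2$ is the minimal cost. By Brenier's theorem [4], the optimal coupling is unique in law, and $Z$ is optimal if and only if $Z_1=\nabla\psi(Z_0)$ for a convex $\psi$.

**Smoothed Loss.** For $c\in(0,1)$, write $\sigma=\sqrt c$ and $a=\sqrt{1-c}$. With $W\sim\mathcal N(0,\mathrm{Id})$ independent of $Z$, set
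$$X_0=aZ_0+\sigma W,\qquad X_1=Z_1,\qquad X_t=(1-t)X_0+tX_1,$$
and let $\mu_t$ be the law of $X_t$. Denote by $\mathrm T_\nu$ the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\nu)$. We study
$$L_c(Z)=\min_{w_t\in \mathrm T_{\mu_t}}\int_0^1\mathbb E\|w_t(X_t)-X_1+X_0\|^2\,dt .$$
Without the constraint, the minimizer is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. With it, the minimizer $v_t^p$ is the orthogonal projection of $v_t$ onto $\mathrm T_{\mu_t}$. Both fields solve the continuity equation for $\mu_t$, see [6, Prop. 8].

**Rectification Step.** Let $w$ be a square integrable field solving this continuity equation. By the superposition principle [2, Thm. 8.2.1], there is a process $U$ with absolutely continuous paths such that $\dot U_t=w_t(U_t)$ for almost every $t$ and $U_t\sim\mu_t$ for all $t$.

**Definition 1.** We write $Z^+\in\mathcal S_p^c(Z)$ if $Z^+=(U_0,U_1)$ for such a process with $w=v^p$. The set $\mathcal S^c(Z)$ is defined in the same way with $w=v$.

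When the flow is unique, these are the smoothed steps of [6] with and without gradient constraint. Our results hold for every choice of $U$.

### 2.2 Loss and Transport Cost

It is convenient to use the time $s=t/(1-t)$ and the rescaled interpolation $P_s=X_0+sX_1$.

**Lemma 2.** *For every coupling $Z$, the following holds.*

(i) *We have $L_c(Z)=\int_0^\infty\ell(s)\,ds$, where $\ell(s)=\inf_{\psi\in C_c^\infty}\mathbb E\|\nabla\psi(P_s)-X_1\|^2$.*

(ii) *Every $Z^+\in\mathcal S_p^c(Z)$ satisfies $G(Z^+)\le G(Z)-L_c(Z)+2c\sqrt{dV}$.*

Part (ii) is the descent estimate behind [8] and [6, Thm. 18]. Since $G(Z^+)\geq0$, it shows that the optimal coupling has loss $O(c)$.

## 3 A Lower Bound for Finite Targets

In this section, $\mu_1=\sum_{i=1}^Np_i\delta_{y_i}$ with distinct points $y_i$ and $p_i>0$. This includes the empirical measure of any dataset.

**Theorem 3 (Lower Bound).** *For every $\delta>0$ there are $\kappa,c_*>0$, depending only on $\delta$ and $\mu_1$, such that*
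$$L_c(Z)\ge\kappa\sqrt{c\log(1/c)}$$
*for all $c\le c_*$ and all couplings $Z$ with $G(Z)\ge\delta$.*

Together with Lemma 2, this gives a characterization of optimality by the loss that needs no assumption on the coupling or its velocity field.

**Corollary 4.** *For every coupling $Z$,*
$$Z\text{ is optimal}\iff L_c(Z)=O(c)\iff\liminf_{c\to0}L_c(Z)/\omega(c)=0 .$$

The scale $\omega(c)$ arises as follows. The portions of mass sent to different atoms drift apart, and once they are separated the gradient constraint no longer links them. Up to times $s$ of order $\omega(c)$, the Gaussian tails keep the density between them above a small power of $c$. We show that this is enough to pass the gradient constraint to the limit $c\to0$. A small loss also prevents the portions from overlapping, which makes the limiting potential subharmonic. Optimality then follows from the next lemma.

**Lemma 5.** *A Lipschitz subharmonic function on $\mathbb R^d$ whose gradient lies almost everywhere in a finite set is convex.*

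Both statements are proved in Appendix A.

## 4 Counterexamples

We now show that Theorem 3 is sharp and that it fails by a power of $c$ for Gaussian targets. The proofs are in Appendix B.

### 4.1 Disconnected Supports

Let $d\ge2$ and let $\mu_1$ be as in Section 3 with $N\ge2$. Choose a symmetric positive definite matrix $M$ such that no difference $y_i-y_j$, $i\neq j$, is an eigenvector. The optimal map from $\mu_0$ to $\sum_ip_i\delta_{My_i}$ sends the polyhedron
$$A_i=\{x:\langle x,My_i\rangle-b_i\ge\langle x,My_j\rangle-b_j\text{ for all }j\}$$
to $My_i$, for suitable $b_i\in\mathbb R$. Define $Z_1=y_i$ when $Z_0\in A_i$. As in [6, Sec. 4.1], the support of the interpolation of $Z$ splits into separate pieces.

**Theorem 6 (Sharpness).** *This coupling is not optimal, and there is a constant $C$ such that for all $c\le\frac12$ and $Z^+\in\mathcal S_p^c(Z)$,*
$$L_c(Z)\le C\omega(c)\qquad\text{and}\qquad G(Z^+)\ge G(Z)-C\omega(c).$$

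Combining Lemma 2 with Theorems 3 and 6, we obtain for every sufficiently small $\delta>0$, as $c\to0$,
$$\inf_{G(Z)\ge\delta}L_c(Z)\;\asymp\;\inf_{G(Z)\ge\delta,\ Z^+\in\mathcal S_p^c(Z)}\big(G(Z)-G(Z^+)\big)\;\asymp\;\sqrt{c\log(1/c)} .$$

### 4.2 Degenerate Couplings

Now let $\mu_1=\mu_0$. We call $Z$ *degenerate* if $(1-t)Z_0+tZ_1$ is concentrated on a hyperplane for some $t\in[0,1]$. Comparing means and variances shows that then $t=\frac12$ and $\langle Z_1,e\rangle=-\langle Z_0,e\rangle$ for a unit vector $e$. In particular, $G(Z)\ge4$.

**Example 7.** The coupling $Z_1=-Z_0$ of [6, Sec. 4.2] is degenerate. For $Z_1=\pm Z_0$, the conditional expectation of $X_1$ given $P_s$ is a multiple of $P_s$, so $\ell(s)=dc/((a\pm s)^2+c)$. Hence $L_c\sim\pi d\sqrt c$ for $Z_1=-Z_0$, and $L_c\sim dc$ for the optimal coupling $Z_1=Z_0$.

One might expect that a collapse of the interpolation always costs $\sqrt c$. In fact it can be almost completely hidden from the loss.

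**Theorem 8 (Gaussian Case).** *Let $d\ge2$. There are $\kappa,C>0$, depending only on $d$, such that the following holds for all sufficiently small $c$.*

(i) *Every coupling satisfies $L_c(Z)\ge\kappa c$, and every degenerate coupling satisfies $L_c(Z)\ge\kappa c^{1-1/(2d)}$.*

(ii) *There is a degenerate coupling $Z$, depending on $c$, such that for all $Z^+\in\mathcal S_p^c(Z)$,*
$$L_c(Z)\le c^{1-\frac1{2d}}\log^C(1/c)\qquad\text{and}\qquad G(Z^+)\ge G(Z)-c^{1-\frac1d}\log^C(1/c).$$

The coupling in (ii) reverses the first coordinate. It reflects each other coordinate inside the cells of a fine grid, whose offset depends on the first coordinate. At $t=\frac12$, the first coordinate collapses, but each cell also contracts to its center. The offset then becomes visible through the noise and reveals the lost coordinate.

The proof of (i) does not use the gradient constraint. Hence the term linear in the noise level in [6, Thm. 18 (ii)] cannot be improved for constant noise.

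## 5 Summable Noise

Consider the iteration $Z^{(k+1)}\in\mathcal S_p^{c_k}(Z^{(k)})$ with $c_k\in(0,1)$. Since $c=o(\omega(c))$, the gain from Theorem 3 outweighs the cost of the noise. The proofs for this section are in Appendix C.

**Theorem 9 (Convergence).** *Let $\mu_1$ be finitely supported and let $Z^{(0)}$ be arbitrary.*

(i) *If $c_k\to0$ and $\sum_k\sqrt{c_k\log(1/c_k)}=\infty$, then $G(Z^{(k)})\to0$, and $Z^{(k)}$ converges in law to the optimal coupling.*

(ii) *For every $\delta>0$ there are $C,c_*>0$, depending only on $\delta$ and $\mu_1$, such that constant noise $c_k=c\le c_*$ gives $G(Z^{(k)})\le2\delta$ for all $k\ge C/\omega(c)$.*

For example, $c_k=(k+2)^{-2}$ yields convergence to optimal transport and retains the loss rate $O(1/K)$ of [6]. The gradient constraint is essential here.

**Proposition 10.** *Let $V>0$, let $\mu_1$ be concentrated on an affine hyperplane with unit normal $e$, and let $Z^{(k+1)}\in\mathcal S^{c_k}(Z^{(k)})$. Then*
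$$G(Z^{(K)})\ge V^{-1/2}\,\big\|\mathbb E[\langle Z_0^{(0)},e\rangle Z_1^{(0)}]\big\|^2\prod_{k<K}(1-c_k).$$

For two atoms in the plane, the expectation is nonzero if the initial coupling selects the atom by thresholding $\langle Z_0,e\rangle$. The unconstrained iteration then fails for every summable schedule. With constant noise, it needs at least of order $1/c$ steps to reach a small gap.

## 6 Conclusions

We have quantified how well noise injection exposes the two kinds of counterexamples in [6].

- **Disconnected supports:** For finite targets, non-optimality forces a loss of order $\sqrt{c\log(1/c)}$, and no larger order holds. This suffices for convergence with summable noise.
- **Degenerate interpolations:** For Gaussian marginals, the sharp exponent is $1-\frac1{2d}$. Hence no lower bound of order $c^\theta$ with a fixed $\theta<1$ holds for non-optimal couplings in all dimensions.

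**Limitations and Open Questions.** The constants in Theorem 3 come from a compactness argument and are not explicit. Theorem 6 is sharp for a single step, but we have not shown that $\sum_k\omega(c_k)=\infty$ is necessary for convergence. For Gaussian marginals, our bounds match up to logarithms only among degenerate couplings. Among all couplings with gap at least $4$, the exponent lies in $[1-\frac1{2d},1]$, and we do not know its value.

## A Proofs from Sections 2 and 3

Let $\nu$ be absolutely continuous with finite second moment. By cutting off and mollifying, $\mathrm T_\nu$ contains $\nabla\psi$ for every locally Lipschitz $\psi$ with $\|\nabla\psi(x)\|\le C(1+\|x\|)$. This applies to the laws of $P_s$ and of $X_t$ for $t<1$, and we use such potentials freely.

**Proof of Lemma 2.** For a field $w_t$ and $s=t/(1-t)$, put $b_s(x)=(1-t)\big(x+w_t((1-t)x)\big)$. Since $X_t=(1-t)P_s$,
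$$b_s(P_s)-X_1=(1-t)\big(w_t(X_t)-X_1+X_0\big).$$
The correspondence preserves the gradient constraint, and $ds=dt/(1-t)^2$. This gives (i).

Jensen's inequality and the projection property yield
$$\mathbb E\|U_1-U_0\|^2\le\int_0^1\mathbb E\|v_t^p(X_t)\|^2dt=\mathbb E\|X_1-X_0\|^2-L_c(Z).$$
Moreover, $\mathbb E\|X_1-X_0\|^2=\mathbb E\|Z_1-Z_0\|^2+2(1-a)\mathbb E\langle Z_0,Z_1\rangle$ and $1-a\le c$. This gives (ii). ∎

For $w=v$ or $w=v^p$, the variable $b_s(P_s)$ is an orthogonal projection of $X_1$. Hence the rescaled flow $\bar U_s=(1+s)U_{s/(1+s)}$ satisfies
$$\bar U_s\sim P_s,\qquad \tfrac{d}{ds}\bar U_s=b_s(\bar U_s),\qquad \mathbb E\|b_s(\bar U_s)\|^2\le V,\qquad \lim_{s\to\infty}\bar U_s/s=U_1. \tag{1}$$

**Proof of Lemma 5.** Let $\psi$ be the function and $F$ the finite set. We first claim that $p\in F$ whenever, for some $x_0$ and $A>0$,
$$\psi(x)\le\psi(x_0)+\langle p,x-x_0\rangle+A\|x-x_0\|^2\quad\text{for all }x. \tag{2}$$
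The functions $w_r(x)=(\psi(x_0+rx)-\psi(x_0))/r-\langle p,x\rangle$ are subharmonic and uniformly Lipschitz, with $w_r(0)=0$ and $w_r\le Ar\|x\|^2$. Every locally uniform limit as $r\to0$ is subharmonic and attains its maximum $0$ at the origin, so it vanishes. Thus $w_r\to0$ locally uniformly. For $0\le\vartheta\in C_c^\infty$,
$$\int\vartheta\|\nabla w_r\|^2=-\int w_r\langle\nabla\vartheta,\nabla w_r\rangle-\int\vartheta w_r\,d(\Delta w_r)\longrightarrow0,$$
because the positive measures $\vartheta\Delta w_r$ have the bounded masses $-\int\langle\nabla\vartheta,\nabla w_r\rangle$. Since $\|\nabla w_r\|\ge\operatorname{dist}(p,F)$ almost everywhere, the claim follows.

Now let $\psi^\epsilon(z)=\max_x\{\psi(x)-\|x-z\|^2/(2\epsilon)\}$, so that $\psi^\epsilon+\|\cdot\|^2/(2\epsilon)$ is convex. If $\psi^\epsilon$ is differentiable at $z$ and $x_0$ is a maximizer, then (2) holds with $p=(x_0-z)/\epsilon=\nabla\psi^\epsilon(z)$. Therefore $\nabla\psi^\epsilon\in F$ almost everywhere.

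On almost every line in a given direction, the derivative of $\psi^\epsilon$ thus takes finitely many values outside a null set. It can decrease by at most $r/\epsilon$ over a distance $r$, so it cannot decrease at all. By continuity, $\psi^\epsilon$ is convex on every line. Finally, $\psi^\epsilon\to\psi$ uniformly as $\epsilon\to0$. ∎

For the next proof, we need the Turán–Nazarov inequality [11]. If $q(s)=\sum_{j=1}^m\alpha_je^{\mathrm i\lambda_js}$ with $\alpha_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, and if $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|q|\le(C|I|/|E|)^{m-1}\sup_E|q|$$
with an absolute constant $C$. Taking for $E$ the set where $|q|^2$ is at most twice its mean gives
$$\sup_{[0,\tau]}|q|^2\le\frac{C_m}\tau\int_0^\tau|q|^2\,ds, \tag{3}$$
where $C_m$ does not depend on the frequencies.

**Proof of Theorem 3.** If the theorem fails, there are $c_n\to0$ and couplings $Z^n$ with $G(Z^n)\ge\delta$ and $L_n:=L_{c_n}(Z^n)=o(\omega(c_n))$. We show that $G(Z^n)\to0$ along a subsequence.

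We mostly omit the index $n$. Constants may depend on $\mu_1$ and on the balls and test functions involved, but not on $n$. Let $D=1+\max_i\|y_i\|$, let $g$ be the density of $\mu_0$, and let $F_i(z)=\mathbb P(Z_1=y_i\mid Z_0=z)$. Then
$$f_i(x):=\mathbb P(X_1=y_i\mid X_0=x)=\int F_i(ax+\sigma w)g(w)\,dw,\qquad\sum_if_i=1 .$$
Define
$$f_i^s=f_i(\cdot-sy_i),\qquad\rho_s=\sum_if_i^s,\qquad J_s=\sum_iy_if_i^s .$$
On the event $\{X_1=y_i\}$, the variable $P_s$ has density $f_i^s\,g(\cdot-sy_i)$. So for every ball $B$, $s\le1$ and $\psi\in C_c^\infty$,
$$\int_B\sum_if_i^s\|\nabla\psi-y_i\|^2dx\le C\,\mathbb E\|\nabla\psi(P_s)-X_1\|^2. \tag{4}$$

*Step 1: $\rho_s$ is close to $1$ at all small times.* Put $o_s=\sum_{i\ne j}f_i^sf_j^s$. For every $p\in\mathbb R^d$,
$$f_i^sf_j^s\|y_i-y_j\|^2\le2f_i^s\|p-y_i\|^2+2f_j^s\|p-y_j\|^2 .$$
Together with (4) and $\rho_s^2\le\rho_s+o_s$, this gives
$$(\rho_s-1)^2+(\rho_s-1)\le o_s,\qquad\int_Bo_s\le C\ell(s)\qquad(s\le1). \tag{5}$$
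Fix $\chi\in C_c^\infty$. We have
$$\int\chi^2(1-\rho_s)=\sum_i\int f_i\,\big(\chi^2-\chi^2(\cdot+sy_i)\big)\le Cs,$$
so $\|\chi(\rho_s-1)\|_{L^2}^2\le C(\ell(s)+s)$. The function
$$E_s=\sum_i(\chi f_i)(\cdot-sy_i)-\chi$$
differs from $\chi(\rho_s-1)$ by $O(s)$ in $L^2$. Its Fourier transform
$$\hat E_s(\xi)=\sum_i\widehat{\chi f_i}(\xi)e^{-\mathrm is\langle\xi,y_i\rangle}-\hat\chi(\xi)$$
is an exponential sum in $s$ with at most $N+1$ terms. Applying (3) for each $\xi$ and then Plancherel's theorem, we get
$$\int\sup_{0\le s\le\tau}|\hat E_s(\xi)|^2d\xi\le C\Big(\frac{L_n}\tau+\tau\Big)\qquad(0<\tau\le1). \tag{6}$$
Choose $\tau=c^{1/5}$ and $\chi=1$ on $B$. Since $L_n\le c^{2/5}$ for large $n$,
$$\int_B(\rho_s-1)^2\le Cc^{1/5}\qquad\text{for all }s\le c^{1/5}. \tag{7}$$

*Step 2: $J_s$ is close to a gradient at one small time.* Since $L_n=o(\omega(c))$, there are $s_n\le\omega(c)/(4D)$ and $\psi_n\in C_c^\infty$ with $\mathbb E\|\nabla\psi_n(P_{s_n})-X_1\|^2\to0$. Write $\rho=\rho_{s_n}$ and $J^n=J_{s_n}$. A change of variables gives
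$$\rho(x)=\sum_i\int F_i(ax+\sigma w)\,g(w+as_ny_i/\sigma)\,dw .$$
Using $g(w+b)\ge(2\pi)^{-d/2}e^{-\|w\|^2-\|b\|^2}$ and $\sum_iF_i=1$, we find
$$\rho\ge2^{-d/2}e^{-s_n^2D^2/c}\ge2^{-d/2}c^{1/16}.$$
By (7), the set $B\cap\{\rho<\frac12\}$ has measure at most $Cc^{1/5}$. Hence
$$\int_B\rho^{-3}\le8|B|+Cc^{1/5-3/16}\le C.$$
Let $e_n=\nabla\psi_n-J^n/\rho$. Jensen's inequality and (4) give $\int_B\rho\|e_n\|^2\to0$, and by Hölder's inequality
$$\int_B\|e_n\|^{3/2}\le\Big(\int_B\rho\|e_n\|^2\Big)^{3/4}\Big(\int_B\rho^{-3}\Big)^{1/4}\to0 .$$
Since $\|J^n-J^n/\rho\|\le D|\rho-1|$, we conclude that
$$J^n-\nabla\psi_n\to0\quad\text{in }L^{3/2}_{\rm loc}. \tag{8}$$

*Step 3: $(J^n)$ is precompact in $L^1_{\rm loc}$.* Fix $\chi\in C_c^\infty$ and put $K^n=\sum_iy_i(\chi f_i)(\cdot-s_ny_i)$. These fields are uniformly bounded, are supported in a fixed ball, and equal $\chi J^n+O(s_n)$. Let $\Pi$ be the Fourier multiplier $\xi\xi^T/\|\xi\|^2$, which is bounded on $L^2$ and on $L^{3/2}$. We treat $(\mathrm{Id}-\Pi)K^n$ and $\Pi K^n$ separately.

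Subtract from $\psi_n$ its mean over a ball $B\supset\operatorname{supp}\chi$. By (8), $\psi_n$ is then bounded in $W^{1,3/2}(B)$, and
$$K^n=\nabla(\chi\psi_n)-\psi_n\nabla\chi+o(1)\quad\text{in }L^{3/2}.$$
The operator $\mathrm{Id}-\Pi$ annihilates the first term, and the second is precompact by Rellich's theorem. So $(\mathrm{Id}-\Pi)K^n$ is precompact in $L^{3/2}$.

Next, note that $\partial_s\hat E_s|_{s=s_n}=-\mathrm i\langle\xi,\hat K^n\rangle$ and $|\partial_s^2\hat E_s|\le D^2\|\xi\|^2\sum_i|\widehat{\chi f_i}|$. Let $\|\xi\|\ge\Lambda\ge1$, let $\eta=\Lambda^{-1/4}$, and let $n$ be so large that $s_n\le1/\Lambda$. Taylor's formula at $s_n$ with step $\eta/\|\xi\|$ gives
$$\|\widehat{\Pi K^n}(\xi)\|\le\frac2\eta\sup_{s\le2/\Lambda}|\hat E_s(\xi)|+\eta D^2\sum_i|\widehat{\chi f_i}(\xi)| .$$
For $\Lambda\geq2$, estimate (6) now yields
$$\limsup_n\int_{\|\xi\|\ge\Lambda}\|\widehat{\Pi K^n}\|^2d\xi\le C(\eta^{-2}\Lambda^{-1}+\eta^2)=2C\Lambda^{-1/2}.$$
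For fixed $\Lambda$, the low-frequency parts are bounded in $H^1$. Thus $\Pi K^n$ is precompact in $L^2_{\rm loc}$, which completes this step.

*Step 4: the limit is optimal.* Pass to a subsequence with $J^n\to T$ in $L^1_{\rm loc}$ and $f_i\rightharpoonup\phi_i$ weakly-$*$ in $L^\infty$. Then $\phi_i\geq0$ and $\sum_i\phi_i=1$, and the shifts $f_i^{s_n}$ have the same weak limits. By (8), $\nabla\psi_n\to T$ in $L^1_{\rm loc}$. Since $T$ is bounded, $T=\nabla\psi$ for a Lipschitz function $\psi$. From (4) we obtain
$$\int_B\sum_i\phi_i\|T-y_i\|=\lim_n\int_B\sum_if_i^{s_n}\|\nabla\psi_n-y_i\|=0 .$$
Therefore $T\in\{y_1,\dots,y_N\}$ and $\phi_i=1_{\{T=y_i\}}$ almost everywhere. Since $\int\phi_ig=p_i$, the map $T$ pushes $\mu_0$ to $\mu_1$.

For $0\le\vartheta\in C_c^\infty$ and $\tau\le1$, (5) gives $\int_0^\tau\int\vartheta(\rho_s-1)\,dx\,ds\le CL_n$. In the limit,
$$\int_0^\tau\sum_i\int\phi_i(x)\big(\vartheta(x+sy_i)-\vartheta(x)\big)\,dx\,ds\le0 .$$
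Dividing by $\tau^2$ and letting $\tau\to0$ shows $\int\langle\nabla\psi,\nabla\vartheta\rangle\le0$. So $\psi$ is subharmonic, hence convex by Lemma 5, and $T$ is the optimal map. Finally,
$$a\,\mathbb E\langle Z_0^n,Z_1^n\rangle=\sum_i\int\langle x,y_i\rangle f_i\,g\,dx\to\int\langle x,T(x)\rangle g\,dx .$$
Thus $G(Z^n)\to0$, a contradiction. ∎

## B Proofs from Section 4

**Proof of Theorem 6.** *Non-optimality.* Write $y_{ij}=y_i-y_j$. Two of the polyhedra, say $A_i$ and $A_j$, share a face of dimension $d-1$. Near a generic point $x_*$ of this face, they are the half-spaces $\pm\langle x-x_*,My_{ij}\rangle\ge0$. As $My_{ij}$ is not parallel to $y_{ij}$, there are arbitrarily small $e$ with $\langle e,My_{ij}\rangle>0>\langle e,y_{ij}\rangle$. The points $(x_*+e,y_i)$ and $(x_*-e,y_j)$ lie in the support of $Z$ and violate monotonicity, so $Z$ is not optimal.

*The loss.* For $x\in A_i$ and $\tilde x\in A_j$ we have $\langle x-\tilde x,My_{ij}\rangle\ge0$. Hence the sets $A_i^s=aA_i+sy_i$ have mutual distance at least $5\beta s$, where
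$$5\beta=\min_{i\ne j}\langle y_{ij},My_{ij}\rangle/\|My_{ij}\|>0 .$$
Let $\theta_i(s,x)$ be the truncation of $2-\operatorname{dist}(x,A_i^s)/(\beta s)$ to $[0,1]$, and put $\Theta_s(x)=\sum_i\theta_i(s,x)y_i$. This function is bounded, and its local Lipschitz constant in $(s,x)$ is at most $C/s$. It equals $y_i$ on the open set where $\operatorname{dist}(x,A_i^s)<\beta s$.

Consequently, $\Theta$ is constant and equal to $X_1$ near $(s,P_s)$, except on an event of probability at most
$$p(s)=\mathbb P(\sigma\|W\|\ge\beta s)\le2^{d/2}e^{-\beta^2s^2/(4c)} .$$
The potential $\langle x,\Theta_s(x)\rangle$ has gradient bounded by $C(1+\|x\|/s)$. By the Cauchy–Schwarz inequality, $\ell(s)\le C(1+1/s)^2p(s)^{1/2}$.

For $s\ge s_0:=6\omega(c)/\beta$, we have $p(s)^{1/2}\le Cc^2e^{-\beta^2s^2/16}$ and $(1+1/s)^2\le C/c$. Therefore
$$\int_{s_0}^\infty(1+1/s)^2p(s)^{1/2}ds\le Cc. \tag{9}$$
Since $\ell\le V$, we get $L_c(Z)\le Vs_0+Cc\le C\omega(c)$.

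*The transport cost.* By (1), $\Theta_s(\bar U_s)-\bar U_s/s$ has the law of $\Theta_s(P_s)-P_s/s$, which tends to zero in probability as $s\to\infty$. So $\Theta_s(\bar U_s)\to U_1$ in probability.

The derivative of $s\mapsto\Theta_s(\bar U_s)$ is bounded by $C(1+\|b_s(\bar U_s)\|)/s$ and vanishes outside an event of probability $p(s)$. By (1) and (9), $\mathbb E\|\Theta_{s_0}(\bar U_{s_0})-U_1\|\le Cc$. This difference is bounded, so its $L^2$ norm is $O(\sqrt c)$. The same bound holds for $\Theta_{s_0}(P_{s_0})-X_1$. Moreover, $\bar U_{s_0}-U_0$ and $P_{s_0}-X_0$ have $L^2$ norm at most $s_0\sqrt V$.

Thus $\mathbb E\langle U_0,U_1\rangle$ and $\mathbb E\langle X_0,X_1\rangle=a\,\mathbb E\langle Z_0,Z_1\rangle$ are both within $C\omega(c)$ of
$$\mathbb E\langle\bar U_{s_0},\Theta_{s_0}(\bar U_{s_0})\rangle=\mathbb E\langle P_{s_0},\Theta_{s_0}(P_{s_0})\rangle .$$
Since the marginals are fixed, $|G(Z^+)-G(Z)|\le C\omega(c)$. ∎

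**Proof of Theorem 8 (i).** Let $m_s=aZ_0+sZ_1$, so that $P_s=m_s+\sigma W$. Partition $\mathbb R^d$ into cubes of side $\sigma$, and let $Q$ be the cube containing $m_a=a(Z_0+Z_1)$. Let $\tilde Z$ be a conditionally independent copy of $Z$ given $Q$, with corresponding $\tilde m_s$, and put $R=\|Z_1-\tilde Z_1\|$.

Denote by $g_\sigma$ the density of $\sigma W$. For any measurable field $b$, averaging over the two copies gives
$$\mathbb E\|b(P_s)-X_1\|^2\ge\frac14\,\mathbb E\Big[R^2\int\min\{g_\sigma(x-m_s),g_\sigma(x-\tilde m_s)\}\,dx\Big].$$
For $a\le s\le a+\sigma/R$, we have $\|m_s-\tilde m_s\|\le(\sqrt d+1)\sigma$, so the inner integral is bounded below in terms of $d$. Integrating over $s$ yields
$$L_c(Z)\ge\kappa\,\sigma\,\mathbb ER. \tag{10}$$

With probability at least $\frac34$, we have $\|m_a\|\le4\sqrt d$. On this event, $Q$ belongs to a fixed family of $N_\sigma\le C\sigma^{-d}$ cubes. If $Z$ is degenerate, then $m_a$ lies in a hyperplane, and $N_\sigma\le C\sigma^{1-d}$ cubes suffice. For each cube $q$, conditional independence gives
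$$\mathbb P(R\le r,\ Q=q)\le\sup_y\mathbb P(\|Z_1-y\|\le r,\ Q=q)\le Cr^d .$$
Choosing $r$ with $CN_\sigma r^d=\frac14$, we get $\mathbb ER\ge r/2\ge\kappa N_\sigma^{-1/d}$. Both claims now follow from (10). ∎

**Proof of Theorem 8 (ii).** Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Set
$$\lambda=\log(1/c),\qquad n=\frac{c^{-1/(2d)}}\lambda,\qquad h=4\lambda n^{1-d},\qquad u_0=\frac1{\lambda n},$$
and let $\alpha=(\alpha_2,\dots,\alpha_d)$ with $\alpha_j=n^{j-d-1}$. We write $A\lesssim B$ if $A\le\lambda^CB$ for small $c$, with $C$ depending only on $d$. Then
$$h=4\lambda^{d+1}\sigma n,\qquad h^2\lesssim c^{1-1/d}\le\sigma,\qquad\sigma h\lesssim c^{1-1/(2d)},\qquad \tfrac1n\le\|\alpha\|\le\tfrac2n .$$

*Step 1: the coupling.* Decompose $Z_0=\zeta=(\zeta_1,\zeta')$ as
$$\zeta'=\alpha\zeta_1+hk+\xi,\qquad k\in\mathbb Z^{d-1},\quad\xi\in[-\tfrac h2,\tfrac h2)^{d-1}.$$
The first coordinate of $Z_1$ is $-\zeta_1$. For $j\ge2$, consider the decreasing bijection of the interval $\alpha_j\zeta_1+hk_j+[-\frac h2,\frac h2]$ that preserves the standard Gaussian measure on it. The $j$-th coordinate of $Z_1$ is the image of $\zeta_j$ under this map. Given $\zeta_1$, these coordinates are independent standard Gaussians. So $Z$ is a degenerate coupling, and $G(Z)\le4+dh^2$.

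Let $\Omega=\{\|\zeta\|\le\lambda,\ \|W\|\le\lambda\}$. Its complement has probability at most $Ce^{-\lambda^2/4}$, which is smaller than any power of $c$. On $\Omega$, the Gaussian density varies by a factor $1+O(\lambda h)$ over each of the relevant intervals. Hence $Z_1'=\alpha\zeta_1+hk-\xi+O(\lambda h^2)$. Also $X_0=\zeta+O(\lambda\sigma)$. With $u=1-2t$, we therefore have on $\Omega$
$$X_t\approx(u\zeta_1,\ \alpha\zeta_1+hk+u\xi),\qquad X_1-X_0\approx-2(\zeta_1,\xi), \tag{11}$$
where both errors have norm at most $\eta:=C\lambda(\sigma+h^2)\lesssim\sigma$.

Let $e(t)^2=\mathbb E\|v_t^p(X_t)-X_1+X_0\|^2$. We bound it using explicit potentials. All of them satisfy $\|\nabla\varphi_t(x)\|\le c^{-C}(1+\|x\|)$, so the contribution of $\Omega^c$ is negligible.

*Step 2: times with $|u|\ge u_0$.* Let $r(x)\in[-\frac h2,\frac h2)^{d-1}$ be the representative of $x'-\alpha x_1/u$ modulo $h\mathbb Z^{d-1}$. The potential $\varphi_t(x)=-(x_1^2+\|r(x)\|^2)/u$ is locally Lipschitz, and almost everywhere
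$$\nabla\varphi_t=-\frac2u\Big(x_1-\frac{\langle\alpha,r\rangle}u,\ r\Big).$$
Since $\|\alpha\|/|u|\le2\lambda$, (11) gives $\|r(X_t)-u\xi\|\le3\lambda\eta$ on $\Omega$, unless $|u\xi_j|\ge\frac h2-3\lambda\eta$ for some $j$. Outside this exceptional case, $\|\alpha\|h\lesssim\sigma$ implies
$$\|\nabla\varphi_t(X_t)-X_1+X_0\|\lesssim\sigma/|u| .$$
The exceptional case forces $|u|\ge\frac12$, and then the error is $\lesssim h$. Its probability is $\lesssim\sigma/h$, since each $\xi_j$ has density at most $C/h$. Thus
$$e(t)^2\lesssim\sigma^2/u^2+\sigma h\qquad(|u|\ge u_0). \tag{12}$$

*Step 3: times with $|u|<u_0$.* Put $\Delta=h/2$ if $d=2$ and $\Delta=h/(2n)$ if $d\ge3$. We claim that the segments
$$S_k=\{\alpha z+hk:|z|\le\lambda\},\qquad k\in\mathbb Z^{d-1},$$
have mutual distance at least $\Delta$. Let $|z|\le2\lambda$ and $k\ne0$, and note that $|\alpha_2z|\le h/2$. If $|\alpha_jz|\le h/2$ for all $j$, then $\|\alpha z-hk\|\ge h/2$. Otherwise $d\ge3$, and the largest $j$ with $|\alpha_jz|\le h/2$ satisfies $|\alpha_jz|>h/(2n)$. Then $\operatorname{dist}(\alpha_jz,h\mathbb Z)>\Delta$, which proves the claim.

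Let $O$ be the union of the open $\Delta/4$-neighborhoods of the segments. On the neighborhood of $S_k$, define
$$\Theta(x')=\langle\alpha,x'-hk\rangle/\|\alpha\|^2 .$$
On $O$, we have $|\Theta|\lesssim1$ and $\|\nabla\Theta\|\le n$. Since the neighborhoods are at least $\Delta/2$ apart, $\Theta$ extends to $\mathbb R^{d-1}$ with the same supremum and Lipschitz constant at most $c^{-C}$.

On $\Omega$, the point $X_t'$ lies within $\sqrt d\,u_0h+\eta$ of $\alpha\zeta_1+hk\in S_k$ whenever $|u|\le u_0$. This distance is $o(\Delta)$. For $d=2$ this follows from $\eta\lesssim\sigma$, and for $d\ge3$ from $u_0h=2\Delta/\lambda$, $h^2=o(\sigma)$ and $\Delta=2\lambda^{d+1}\sigma$. Hence, on $\Omega$,
$$X_t'\in O,\qquad|\Theta(X_t')-\zeta_1|\lesssim h,\qquad|(X_t)_1-u\Theta(X_t')|\lesssim\sigma. \tag{13}$$
The potential $\varphi_t(x)=u\Theta(x')^2-2x_1\Theta(x')$ has gradient $-2\big(\Theta,(x_1-u\Theta)\nabla\Theta\big)$. By (11), (13) and $\sigma n\le h$,
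$$e(t)\lesssim h\qquad(|u|<u_0). \tag{14}$$
Integrating (12) and (14) gives
$$L_c(Z)\lesssim\sigma^2/u_0+\sigma h+u_0h^2\lesssim\sigma h\lesssim c^{1-1/(2d)} .$$

*Step 4: the transport cost.* Let $U$ be the flow defining $Z^+$. Put $H_t=(U_t)_1/u$ for $|u|\ge u_0$ and $H_t=\Theta(U_t')$ otherwise. Then
$$\Sigma:=(U_0)_1+(U_1)_1=H_0-H_1 .$$
We bound the variation of $H$, using $U_t\sim X_t$ at each fixed time.

- For $|u|>u_0$, we have $\dot H_t=\big(v_t^p(U_t)_1+2(U_t)_1/u\big)/u$. By (11), its $L^2$ norm is $\lesssim e(t)/|u|+\sigma/u^2$. By (12), this integrates to $\lesssim h$.
- The two jumps at $|u|=u_0$ have $L^2$ norm $\lesssim h$, by (11) and (13).
- For $|u|<u_0$ and $U_t'\in O$, we have $|\dot H_t|\le n\|v_t^p(U_t)'\|$. By (11) and (14), this contributes $\lesssim u_0nh\le h$ in $L^2$.
- For $|u|<u_0$ and $U_t'\notin O$, we have $|\dot H_t|\le c^{-C}\|v_t^p(U_t)\|$. Since $\mathbb P(U_t'\notin O)\le\mathbb P(\Omega^c)$, this contributes at most $c^{10}$ in $L^1$.

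So $|\Sigma|\le A+B$ for nonnegative variables with $\mathbb EA^2\lesssim h^2$ and $\mathbb EB\le c^{10}$. As a sum of two standard Gaussians, $\Sigma$ has a bounded fourth moment. Therefore
$$\mathbb E\Sigma^2\le2\mathbb EA^2+2c^2+C\,\mathbb P(B>c)^{1/2}\lesssim h^2 .$$
Finally, $G(Z^+)\ge\mathbb E|(U_1)_1-(U_0)_1|^2=4-\mathbb E\Sigma^2$. Hence $G(Z)-G(Z^+)\lesssim h^2\lesssim c^{1-1/d}$. ∎

## C Proofs from Section 5

**Proof of Theorem 9.** Fix $\delta>0$, let $\kappa$ be as in Theorem 3, and write $G_k=G(Z^{(k)})$. Since $c=o(\omega(c))$, Lemma 2 and Theorem 3 give, whenever $c_k$ is small enough,
$$G_{k+1}\le G_k-\tfrac\kappa2\,\omega(c_k)\quad\text{if }G_k\ge\delta,\qquad\qquad G_{k+1}\le2\delta\quad\text{if }G_k<\delta .$$
Every gap is at most $2(d+V)$. Once all remaining noise levels are small enough, $G_k$ thus falls below $\delta$ by the time the sum of the $\omega(c_k)$ exceeds $4(d+V)/\kappa$. Afterwards it never exceeds $2\delta$. This proves (ii), and it proves $G_k\to0$ in (i).

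The laws of couplings form a weakly compact set on which the cost is continuous and has a unique minimizer. Convergence in law follows. ∎

**Proof of Proposition 10.** Let $\langle y,e\rangle=q$ on the support of $\mu_1$, and put $m(Z)=\mathbb E[\langle Z_0,e\rangle Z_1]$. This vector is orthogonal to $e$.

In the unconstrained step, $b_s(P_s)=\mathbb E[X_1\mid P_s]$ has $e$-component $q$. By (1), $\langle\bar U_s,e\rangle=\langle U_0,e\rangle+sq$, just as $\langle P_s,e\rangle=\langle X_0,e\rangle+sq$. So $(\langle U_0,e\rangle,\bar U_s/s)$ and $(\langle X_0,e\rangle,P_s/s)$ have the same law. Letting $s\to\infty$ gives
$$m(Z^+)=\mathbb E[\langle X_0,e\rangle X_1]=\sqrt{1-c}\;m(Z).$$

It remains to show $G(Z)\ge\|m\|^2/\sqrt V$ when $m=m(Z)\ne0$. Let $\nu=m/\|m\|$ and $b=\mathbb E[\langle Z_0,\nu\rangle\langle Z_1,\nu\rangle]$. Bessel's inequality gives $b^2+\|m\|^2\le V$. Rotating $Z_0$ in the plane spanned by $\nu$ and $e$ preserves its law. It replaces the term $b$ in $\mathbb E\langle Z_0,Z_1\rangle$ by $b\cos\theta+\|m\|\sin\theta$, while the $e$-component still contributes zero. Optimizing over the angle $\theta$ yields
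$$G(Z)\ge2\Big(\sqrt{b^2+\|m\|^2}-b\Big)=\frac{2\|m\|^2}{\sqrt{b^2+\|m\|^2}+b}\ge\frac{\|m\|^2}{\sqrt V}.\qquad∎$$
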